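\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{enumitem}
\setlist[enumerate]{label=\alph*)}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\allowdisplaybreaks

\def\wt{\mathrm{wt}}
\def\e{\mathrm{e}}
\def\ii{\mathrm{i}}
\def\SU{\mathrm{SU}(2)}
\def\Ch{\mathrm{CPTP}}
\def\ket#1{|#1\rangle}
\def\bra#1{\langle#1|}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\artanh}{artanh}

\title{\textbf{Quantum Volunteer's Dilemma with Any Number of Players\\ and Unrestricted Strategies}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the cost-sharing volunteer's dilemma, each of $n\ge2$ players gains $b$ if someone volunteers, and the volunteers split a cost $c<b$. For $b=2$ and $c=1$, Koh, Kumar, and Goh found Pareto-optimal symmetric Nash equilibria in the maximally entangled Eisert--Wilkens--Lewenstein quantization of this game. Their result requires $n\le9$ or $n$ even, and it confines the players to a two-parameter family of unitaries. We remove both restrictions. At maximal entanglement, such an equilibrium exists for all $n\ge2$ and $b>c>0$, both in the two-parameter game and in the game where every local quantum channel is allowed. For the two-parameter game, we also determine the exact amount of entanglement that such an equilibrium needs. When the strategies are all single-qubit unitaries, without randomization, the answer is different: at maximal entanglement and for $c<b\le2c$, a Pareto-optimal symmetric equilibrium exists if and only if $n$ is odd or $n=8$.
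\end{abstract}

\section{Introduction}

Diekmann's volunteer's dilemma \cite{diekmann} describes a group that needs one of its members to do a costly task from which all will profit. In the version of Weesie and Franzen \cite{weesie}, the task is worth $b$ to each of the $n$ players, and its cost $c$ is split among those who volunteer. Symmetric play can give each player at most $b-c/n$. The classical symmetric equilibrium falls short of this value, because with positive probability nobody volunteers.

Koh, Kumar, and Goh \cite{kkg} quantized the game with the scheme of Eisert, Wilkens, and Lewenstein (EWL) \cite{ewl}. For $b=2$ and $c=1$, they proved that the value $b-c/n$ is attained at a symmetric Nash equilibrium if $n\le9$ or if $n$ is even. This leaves out the odd numbers $n\ge11$. It also depends on a rule that confines the players to a two-parameter family of unitaries. A player who may use all of $\SU$ can leave either of the equilibria of \cite{kkg} and obtain the full benefit at no cost (Lemma~\ref{lem:diagonal}). One may therefore ask whether quantization still resolves the dilemma when this rule is dropped.

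We answer this question and fill the gap in $n$. Let $\gamma\in(0,\pi/2]$ be the entanglement parameter of the scheme, where $\gamma=\pi/2$ is the maximally entangled case of \cite{kkg}. We have three main results.

First, for all $n\ge2$ and $b>c>0$, the two-parameter game has a Pareto-optimal symmetric equilibrium if and only if $\sin^2\gamma\ge1/n$ for even $n$, or $\sin^2\gamma\ge1/(n\cos^2\frac{\pi}{2n})$ for odd $n$ (Theorem~\ref{thm:two}). In particular, the game of \cite{kkg} has one for every $n$.

Second, for $\gamma=\pi/2$ and all $n\ge2$ and $b>c>0$, such an equilibrium exists when the players may apply arbitrary quantum channels (Theorem~\ref{thm:channel}). For smaller fixed $\gamma$ and fixed $b,c$, the channel game has symmetric equilibria whose payoff is exponentially close to $b-c/n$ for large $n$ (Theorem~\ref{thm:partial}).

Third, for $\gamma=\pi/2$ and $c<b\le2c$, the game with pure strategies in $\SU$ has a Pareto-optimal symmetric equilibrium exactly when $n$ is odd or $n=8$ (Theorem~\ref{thm:unitary}). This range of payoffs includes those of \cite{kkg}.

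Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} recalls the solution concepts and the classical game. Section~\ref{sec:quantum} defines the quantum games, computes their payoffs, treats the three strategy sets in turn, and establishes Pareto optimality. Section~\ref{sec:conclusion} lists what remains open.

\subsection{Related work}\label{sec:related}

The closest work after \cite{kkg} is that of Hebdon and Koh \cite{hebdon}, who introduced the parameter $\gamma$ into this game. They showed that the two profiles of \cite{kkg} remain equilibria of the two-parameter game precisely when $\sin^2\gamma\,\sin^2(\pi/n)\ge1/n$ and, for even $n$, when $\sin^2\gamma\ge1/n$, respectively. Neither profile covers odd $n\ge11$. They also point out that their thresholds do not exclude other symmetric equilibria at lower entanglement. Theorem~\ref{thm:two} settles this point for Pareto-optimal equilibria. Its sufficiency part extends the calculations of \cite{kkg,hebdon} to other phases, while its necessity part applies to every symmetric profile. The game has also been run on quantum hardware \cite{experiment}.

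Benjamin and Hayden \cite{comment} objected to the two-parameter family on the ground that it forbids natural counter-strategies. Eisert and Wilkens \cite{ew} studied two-player games with general unitaries and channels. For the prisoner's dilemma they gave an equilibrium in which each player mixes two unitaries that differ by a phase flip.

For more players, Benjamin and Hayden \cite{bh} found an equilibrium of the four-player minority game that is supported on strings of odd weight; see \cite{flitney} for larger even numbers of players. Our channel for even $n$ combines this odd-weight state with the phase flip of \cite{ew}. In an endnote, Benjamin and Hayden also record a symmetric profile of a three-player dilemma that is stable against unitary deviations only. Up to conventions, it consists of the unitary that we use for all odd $n$ in Theorem~\ref{thm:unitary}. Symmetric $\SU$ equilibria of a three-player prisoner's dilemma appear in \cite{du}.

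\section{Preliminaries}\label{sec:prelim}

\subsection{Game-theoretic concepts}

In our games, all players have the same strategy set $S$, and player $i\in[n]$ has a payoff function $\$_i:S^n\to\mathbb R$. A profile is \emph{symmetric} if it has the form $s^n=(s,\dots,s)$.

\begin{definition}[Nash equilibrium]
A profile is a \emph{Nash equilibrium} if no player $i$ can raise $\$_i$ by replacing their own strategy with another element of $S$.
\end{definition}

\begin{definition}[Pareto optimal]
A profile is \emph{Pareto optimal} if no profile in $S^n$ gives every player at least as much and some player strictly more.
\end{definition}

Our games are invariant under permutations of the players. At a symmetric profile it therefore suffices to consider deviations by player 1.

\subsection{Classical volunteer's dilemma}

Throughout, $n\ge2$ and $b>c>0$, and we put $\lambda=nb/c$. An outcome is a string $x\in\{0,1\}^n$, where $x_i=1$ means that player $i$ volunteers. We write $\wt(x)$ for its Hamming weight and $\bar x$ for its bitwise complement. The payoffs are
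\begin{equation}\label{eq:classical}
\$^{\mathrm{VD}}_i(0^n)=0,\qquad \$^{\mathrm{VD}}_i(x)=b-\frac{c\,x_i}{\wt(x)}\quad(x\ne0^n).
\end{equation}
For $b=2$ and $c=1$, the classical game has a unique symmetric equilibrium in mixed strategies, whose payoff tends to about $1.43$ as $n\to\infty$ \cite{weesie,kkg}. We shall need the following accounting identity, which is also used in \cite{kkg}.

\begin{lemma}\label{lem:total}
If the outcome has distribution $P$, then the expected payoffs sum to $(nb-c)(1-P(0^n))$. If $P(x)$ depends only on $\wt(x)$, then each of them equals $(b-c/n)(1-P(0^n))$.
\end{lemma}

\begin{proof}
The payoffs \eqref{eq:classical} sum to $nb-c$ at every $x\ne0^n$. In the second case all players have the same expected payoff.
\end{proof}

\section{Quantum volunteer's dilemma}\label{sec:quantum}

\subsection{Game setup}

Let $X,Y,Z$ be the Pauli matrices. Fix $\gamma\in(0,\pi/2]$, and put
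\[
J=\cos\tfrac\gamma2\,I-\ii\sin\tfrac\gamma2\,Y^{\otimes n},\qquad g=\sin\gamma .
\]
Each player receives one qubit of $J\ket{0^n}$ and applies their strategy to it. The referee then applies $J^\dagger$ and measures in the computational basis. As in \cite{kkg}, a player whose qubit reads $0$ volunteers. If $\Omega$ is the state returned by the players, the outcome distribution and the payoffs are thus
\[
P(x)=\bra{\bar x}J^\dagger\Omega J\ket{\bar x},\qquad \$_i=\sum_xP(x)\,\$_i^{\mathrm{VD}}(x).
\]

We denote the game with strategy set $S$ by $G^{(n)}_\gamma(S)$, and consider three choices of $S$. The largest, $\Ch$, consists of all completely positive trace-preserving maps on a qubit. It includes randomization, measurements, and the use of ancillas. The second is $\SU$, whose elements we write as
\[
U[\alpha,\beta]=\begin{pmatrix}\alpha&-\bar\beta\\ \beta&\bar\alpha\end{pmatrix},\qquad|\alpha|^2+|\beta|^2=1 .
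\]
The smallest is the two-parameter family $\Theta=\{U[\alpha,\beta]:\beta\in\mathbb R\}$. The game of \cite{kkg} is $G^{(n)}_{\pi/2}(\Theta)$ with $b=2$ and $c=1$; there $\alpha=\e^{\ii\phi}\cos\frac\theta2$ and $\beta=-\sin\frac\theta2$.

We call a profile \emph{efficient} if $P(0^n)=0$. By Lemma~\ref{lem:total}, a symmetric profile pays each player at most $b-c/n$, with equality exactly when it is efficient. Section~\ref{sec:pareto} shows that, for symmetric profiles, efficiency is the same as Pareto optimality.

\subsection{Analytical expressions for the payoff functions}

We first extend the amplitude formulas of \cite{kkg,hebdon} from $\Theta$ to $\SU$.

\begin{lemma}\label{lem:amplitude}
Suppose that each player $j$ plays $U[\alpha_j,\beta_j]$, and let $w(x)=\prod_{j:x_j=1}\alpha_j\prod_{j:x_j=0}\beta_j$. Then $P(x)=|a(x)|^2$, where
\begin{equation}\label{eq:amplitude}
a(x)=\re w(x)+\ii\cos\gamma\,\im w(x)-\ii^n(-1)^{\wt(x)}g\,\im w(\bar x).
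\end{equation}
\end{lemma}

\begin{proof}
Let $M=\bigotimes_jU[\alpha_j,\beta_j]$. For $U\in\SU$, the matrix $YUY$ is the entrywise conjugate of $U$. Hence $MY^{\otimes n}=Y^{\otimes n}\overline M$, and
\begin{align*}
J^\dagger MJ&=\cos^2\tfrac\gamma2\,M+\sin^2\tfrac\gamma2\,\overline M+\tfrac{\ii g}{2}\,Y^{\otimes n}(M-\overline M)\\
&=\re M+\ii\cos\gamma\,\im M-g\,Y^{\otimes n}\im M,
\end{align*}
with real and imaginary parts taken entrywise. Now compute $a(x)=\bra{\bar x}J^\dagger MJ\ket{0^n}$, using $\bra{\bar x}M\ket{0^n}=w(x)$ and $Y^{\otimes n}\ket x=\ii^n(-1)^{\wt(x)}\ket{\bar x}$.
\end{proof}

\begin{lemma}\label{lem:diagonal}
If player 1 plays $U[\alpha_1,\beta_1]$ and all others play $U[\e^{\ii\phi},0]$, then
\begin{equation}\label{eq:diagonal}
\$_1=b-\frac cn|\alpha_1|^2-\Big(b-\frac cn\Big)g^2\big[\im(\alpha_1\e^{\ii(n-1)\phi})\big]^2-cg^2\big[\im(\beta_1\e^{\ii(n-1)\phi})\big]^2 .
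\end{equation}
In particular, player 1 obtains $b$ by playing $U[0,\e^{-\ii(n-1)\phi}]$.
\end{lemma}

\begin{proof}
The function $w$ vanishes except for $w(1^n)=\alpha_1\e^{\ii(n-1)\phi}$ and $w(01^{n-1})=\beta_1\e^{\ii(n-1)\phi}$. For each of these two strings $x$, Lemma~\ref{lem:amplitude} gives $P(\bar x)=g^2(\im w(x))^2$ and $P(x)=|w(x)|^2-P(\bar x)$. Substitute into \eqref{eq:classical}.
\end{proof}

For even $n$, the payoff of a player who deviates from a general symmetric profile also has a closed form. Given $U[\alpha,\beta]$, we use the notation
\[
p=|\alpha|^2,\quad q=|\beta|^2,\quad w_k=\alpha^k\beta^{n-k},\quad T=(\alpha^2+\beta^2)^n,\quad y=2\im(\alpha\bar\beta).
\]
Expanding the square shows that $|\alpha^2+\beta^2|^2=1-y^2$. For $u,v\in\mathbb C$, let
\[
a_k(u,v)=\re(uw_k)+\ii\cos\gamma\,\im(uw_k)-\ii^n(-1)^kg\,\im(vw_{n-k}).
\]

\begin{lemma}\label{lem:form}
Let $n$ be even and $\alpha\beta\ne0$. Suppose that player 1 plays $U[u\alpha,v\beta]$, where $p|u|^2+q|v|^2=1$, and all others play $U[\alpha,\beta]$. Then $\$_1=b-\frac cn-\frac cnF(u,v)$, where
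\begin{equation}\label{eq:F}
\begin{split}
F(u,v)={}&\lambda|a_0(v,u)|^2-|a_0(u,v)|^2+\Big(q-\frac{g^2}2\Big)\big(|u|^2-|v|^2\big)\\
&+\frac{g^2}2\re\big[T(u^2-v^2)\big]-g\,y^n\im(\bar uv).
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:amplitude}, a string of weight $k$ has amplitude $a_k(u,v)$ if $x_1=1$, and $a_k(v,u)$ if $x_1=0$. Since $\frac1k\binom{n-1}{k-1}=\frac1n\binom nk$,
\begin{equation}\label{eq:loss}
b-\$_1=b\,|a_0(v,u)|^2+\frac cn\sum_{k=1}^n\binom nk|a_k(u,v)|^2 .
\end{equation}
As $\ii^n$ is real,
\[
|a_k(u,v)|^2=|uw_k|^2+g^2\big[\im(vw_{n-k})\big]^2-g^2\big[\im(uw_k)\big]^2-2\ii^n(-1)^kg\re(uw_k)\im(vw_{n-k}).
\]
We sum this over $k$ using $2(\im z)^2=|z|^2-\re(z^2)$ and $2\re z\,\im z'=\im(zz'+\bar zz')$, together with the binomial sums
\begin{gather*}
\sum_{k=0}^n\binom nk|w_k|^2=1,\qquad\sum_{k=0}^n\binom nkw_k^2=T,\\
\sum_{k=0}^n\binom nk(-1)^kw_kw_{n-k}=0,\qquad\sum_{k=0}^n\binom nk(-1)^k\bar w_kw_{n-k}=(\ii y)^n .
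\end{gather*}
The result is
\[
\sum_{k=0}^n\binom nk|a_k(u,v)|^2=|u|^2-\frac{g^2}2\big(|u|^2-|v|^2\big)+\frac{g^2}2\re\big[T(u^2-v^2)\big]-g\,y^n\im(\bar uv).
\]
Remove the term $k=0$, write $|u|^2=1+q(|u|^2-|v|^2)$, and substitute into \eqref{eq:loss}.
\end{proof}

Since $F$ is a real quadratic form, the normalization of $(u,v)$ may be ignored when we study its sign.

\subsection{Symmetric Nash equilibria with two-parameter strategies}

For an integer $j$, let $Q_j=U[\e^{\ii j\pi/n},0]\in\Theta$. The strategies $Q$ and $A$ of \cite{kkg} are $Q_1$ and, for even $n$, $Q_{n/2}$. Put
\[
\kappa_n=\max_{j\in\mathbb Z}\sin^2\frac{j\pi}n=\begin{cases}1,&n\text{ even},\\ \cos^2\frac\pi{2n},&n\text{ odd}.\end{cases}
\]

\begin{theorem}\label{thm:two}
The game $G^{(n)}_\gamma(\Theta)$ has an efficient symmetric Nash equilibrium if and only if
\begin{equation}\label{eq:threshold}
\sin^2\gamma\ge\frac1{n\kappa_n}.
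\end{equation}
In that case $Q_{\lfloor n/2\rfloor}^n$ is such an equilibrium. For $\gamma=\pi/2$, condition \eqref{eq:threshold} holds for every $n\ge2$.
\end{theorem}

\begin{proof}
The last claim follows from $\kappa_n\ge3/4$. Consider a profile $U[\alpha,\beta]^n$ with $\beta$ real.

\smallskip\noindent\underline{Case 1: $\beta=0$.} Write $\alpha=\e^{\ii\phi}$. Then $P(0^n)=g^2\sin^2n\phi$, so the efficient profiles are the $Q_j^n$. Against $Q_j$, a deviation with real $\beta_1$ earns
\[
\$_1\le b-\frac cn-c\beta_1^2\Big(g^2\sin^2\frac{j\pi}n-\frac1n\Big)
\]
by \eqref{eq:diagonal}, with equality when $\beta_1=1$. Thus $Q_j^n$ is an equilibrium if and only if $g^2\sin^2(j\pi/n)\ge1/n$. The left side is largest at $j=\lfloor n/2\rfloor$, where the condition becomes \eqref{eq:threshold}.

\smallskip\noindent\underline{Case 2: $\beta\ne0$.} Suppose that the profile is an efficient equilibrium. We must derive \eqref{eq:threshold}. By \eqref{eq:amplitude}, efficiency means that
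\begin{equation}\label{eq:efficient}
\beta^n=\ii^ng\im(\alpha^n).
\end{equation}
The left side is real and nonzero, so $n$ is even and $\alpha\ne0$. Deviations $U[u\alpha,v\beta]$ with real $u,v$ lie in $\Theta$. For these, \eqref{eq:efficient} gives $a_0(u,v)=(u-v)\beta^n$, and so
\[
F(u,v)=(\lambda-1)q^n(u-v)^2+\Big[q-\frac{g^2}2(1-\re T)\Big](u^2-v^2).
\]
This is nonnegative near $(1,1)$ only if the square bracket vanishes. Hence
\[
q=\frac{g^2}2(1-\re T)=g^2\sum_{k=0}^n\binom nk(\im w_k)^2 .
\]
The term $k=0$ contributes nothing, and the term $k=n$ contributes $q^n$ by \eqref{eq:efficient}. With $N=\sum_{k=1}^{n-1}\binom nkp^kq^{n-k}>0$, we obtain $q\le q^n+g^2N$. On the other hand, the mean of the binomial distribution gives
\[
q=\sum_{k=0}^n\frac{n-k}n\binom nkp^kq^{n-k}\ge q^n+\frac Nn .
\]
Therefore $g^2\ge1/n$, which is \eqref{eq:threshold} for even $n$.
\end{proof}

\subsection{Symmetric Nash equilibria with arbitrary channels}

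By Lemma~\ref{lem:diagonal}, no profile $Q_j^n$ is an equilibrium once all unitaries are allowed. We look instead for profiles at which a single player can influence only the parity of the number of volunteers.

\begin{lemma}\label{lem:parity}
Let $s^n$ be an efficient profile of $G^{(n)}_\gamma(S)$. Suppose that, whichever strategy in $S$ player 1 uses against $s$, the probability $P(x)$ depends only on the parity of $\wt(x)$. Then $s^n$ is a Nash equilibrium.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:total}, every deviation earns at most $b-c/n$, which is the payoff at $s^n$.
\end{proof}

For odd $n$, let $\tau=-\ii^{n+1}\in\{1,-1\}$ and $\ket{\chi_\pm}=(\ket0\pm\tau\ket1)/\sqrt2$. For even $n$, let $\vartheta=\frac{(n+1)\pi}{4n}$ and $W=U[\e^{\ii\vartheta}/\sqrt2,\e^{\ii\vartheta}/\sqrt2]$. Define the channel
\[
\mathcal C(\rho)=\begin{cases}\operatorname{tr}(\rho)\,\ket{\chi_+}\bra{\chi_+},&n\text{ odd},\\[2pt] \frac12W\rho W^\dagger+\frac12ZW\rho W^\dagger Z,&n\text{ even}.\end{cases}
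\]

\begin{theorem}\label{thm:channel}
For all $n\ge2$ and $b>c>0$, the profile $\mathcal C^n$ is an efficient symmetric Nash equilibrium of $G^{(n)}_{\pi/2}(\Ch)$. Its outcome is uniform on the strings of odd weight, and every player receives $b-c/n$.
\end{theorem}

\begin{proof}
Let player 1 apply an arbitrary channel $\mathcal E$ while the others apply $\mathcal C$. We verify the hypotheses of Lemma~\ref{lem:parity}. The measurement vectors are
\begin{equation}\label{eq:basis}
J\ket{\bar x}=\frac1{\sqrt2}\Big(\ket{\bar x}-\ii^{n+1}(-1)^{n-\wt(x)}\ket x\Big).
\end{equation}

\noindent\underline{Case 1: $n$ is odd.} The returned state is $\Omega=\rho\otimes(\ket{\chi_+}\bra{\chi_+})^{\otimes(n-1)}$ for some qubit state $\rho$. Since $n-1$ is even, a string of length $n-1$ and its complement have the same overlap $\pm2^{-(n-1)/2}$ with $\ket{\chi_+}^{\otimes(n-1)}$. Contracting the last $n-1$ qubits of \eqref{eq:basis} with this vector therefore leaves
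\[
\pm2^{-(n-1)/2}\,\frac{\ket{\bar x_1}-\tau(-1)^{\wt(x)}\ket{x_1}}{\sqrt2}.
\]
For either value of $x_1$, the fraction is $\pm\ket{\chi_+}$ when $\wt(x)$ is odd and $\pm\ket{\chi_-}$ when $\wt(x)$ is even. Thus $P(x)$ equals $2^{1-n}\bra{\chi_+}\rho\ket{\chi_+}$ on strings of odd weight and $2^{1-n}\bra{\chi_-}\rho\ket{\chi_-}$ on strings of even weight. For $\mathcal E=\mathcal C$, these values are $2^{1-n}$ and $0$.

\smallskip\noindent\underline{Case 2: $n$ is even.} Let $\ket\pm=(\ket0\pm\ket1)/\sqrt2$. We have $W\ket0=\e^{\ii\vartheta}\ket+$, $W\ket1=-\e^{-\ii\vartheta}\ket-$, and $\e^{2\ii n\vartheta}=\ii^{n+1}$. Hence
\[
W^{\otimes n}J\ket{0^n}=\frac{\e^{\ii n\vartheta}}{\sqrt2}\big(\ket+^{\otimes n}-\ket-^{\otimes n}\big)=\e^{\ii n\vartheta}\,2^{-(n-1)/2}\sum_{\wt(z)\text{ odd}}\ket z .
\]
Write $\mathcal E(\rho)=\mathcal E'(W\rho W^\dagger)$ for a channel $\mathcal E'$. The random $Z$ gates completely dephase qubits $2,\dots,n$. A string of odd weight is determined by its last $n-1$ bits, so
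\[
\Omega=2^{1-n}\sum_{\wt(z)\text{ odd}}\mathcal E'\big(\ket{z_1}\bra{z_1}\big)\otimes\ket{z_2\cdots z_n}\bra{z_2\cdots z_n}.
\]
In particular $\bra x\Omega\ket{\bar x}=0$, and \eqref{eq:basis} gives $P(x)=\frac12(\bra x\Omega\ket x+\bra{\bar x}\Omega\ket{\bar x})$. The strings $x$ and $\bar x$ have the same parity and different first bits. Consequently,
\[
P(x)=2^{-n}\sum_{j\in\{0,1\}}\bra{j\oplus f}\,\mathcal E'\big(\ket j\bra j\big)\,\ket{j\oplus f},
\]
where $f=0$ if $\wt(x)$ is odd and $f=1$ if it is even. This depends only on the parity. For $\mathcal E=\mathcal C$, the channel $\mathcal E'$ fixes each $\ket j\bra j$, and the two values are again $2^{1-n}$ and $0$.
\end{proof}

For odd $n$ the players discard the qubits they receive, so the correlation between their outcomes comes from the referee's joint measurement alone. The same effect gives nearly efficient equilibria at any fixed $\gamma$, provided the group is large.

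\begin{theorem}\label{thm:partial}
Let $\epsilon=\sin^2(\gamma/2)$, and suppose that $\e^{(n-1)\epsilon/2}\ge2+\lambda\epsilon$. Then $G^{(n)}_\gamma(\Ch)$ has a symmetric Nash equilibrium with payoff at least $(b-c/n)(1-\e^{-n\epsilon/2})$. For $b\le2c$, the hypothesis holds whenever $n\epsilon\ge6$.
\end{theorem}

\begin{proof}
Let players $2,\dots,n$ replace their qubits by $p\ket0\bra0+q\ket1\bra1$, where $p=1-q$. Whatever player 1 does, $\Omega$ is a product state with $\bra x\Omega\ket{\bar x}=0$. Hence
\[
P(x)=(1-\epsilon)\bra{\bar x}\Omega\ket{\bar x}+\epsilon\bra x\Omega\ket x .
\]
In effect, the players choose classical actions independently, and with probability $\epsilon$ all the actions are reversed. Player 1 controls only the probability of their own choice. If $K$ is binomial with parameters $n-1$ and $p$, then $\mathbb E[1/(1+K)]=(1-q^n)/(np)$. It follows that choosing to abstain pays $\frac cnD(q)$ more than choosing to volunteer, where
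\[
D(q)=(1-\epsilon)\Big(\frac{1-q^n}p-\lambda q^{n-1}\Big)-\epsilon\Big(\frac{1-p^n}q-\lambda p^{n-1}\Big).
\]
At $q=\epsilon\le\frac12$ we have $D=p^n-q^n+\lambda pq(p^{n-2}-q^{n-2})\ge0$. At $q=\epsilon/2$ we have $D\le-1+(2+\lambda\epsilon)p^{n-1}\le0$ by the hypothesis. So $D(q)=0$ for some $q\in[\epsilon/2,\epsilon]$. For this $q$, all channels give player 1 the same payoff, and the symmetric profile is an equilibrium. It satisfies
\[
P(0^n)=(1-\epsilon)q^n+\epsilon p^n\le p^n\le\e^{-n\epsilon/2},
\]
and Lemma~\ref{lem:total} gives the payoff. The last claim holds because $\e^{r/2-1/4}\ge2+2r$ for $r\ge6$.
\end{proof}

\subsection{Symmetric Nash equilibria with arbitrary unitaries}

In this subsection $\gamma=\pi/2$ and $S=\SU$. For even $n$, we first turn the equilibrium condition into a system of algebraic equations.

\begin{lemma}\label{lem:criterion}
Let $n$ be even and $\alpha\beta\ne0$. The profile $U[\alpha,\beta]^n$ is an efficient Nash equilibrium of $G^{(n)}_{\pi/2}(\SU)$ if and only if $\re(\ii^{n+1}\alpha^n+\beta^n)=0$ and there is a number $\mu\in[1,\lambda]$ such that
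\begin{align}
(\alpha^2+\beta^2)^n&=\mu(\alpha^{2n}+\beta^{2n}),\label{eq:E1}\\
p-q&=\mu(p^n-q^n),\label{eq:E2}\\
y^n&=2\mu\,\ii^n\re\big[(\alpha\bar\beta)^n\big].\label{eq:E3}
\end{align}
These equations imply
\begin{equation}\label{eq:modulus}
(1-y^2)^n=(p-q)^2+y^{2n}.
\end{equation}
\end{lemma}

\begin{proof}
Put
\[
\Sigma=\ii^{n+1}\alpha^n+\beta^n,\qquad\Delta=\ii^{n+1}\alpha^n-\beta^n,\qquad R=p-q+\ii y^n .
\]
Substitute $u=m+d$ and $v=m-d$ with $m,d\in\mathbb C$, and let $\xi=\re(m\Sigma)$ and $\eta=\re(d\Delta)$. Then $a_0(v,u)=\xi+\eta$ and $a_0(u,v)=\xi-\eta$. In particular, the profile is efficient if and only if $\re\Sigma=0$. By Lemma~\ref{lem:form}, an efficient profile is an equilibrium if and only if $F\ge0$ on $\mathbb C^2$.

We have $|u|^2-|v|^2=4\re(\bar md)$, $u^2-v^2=4md$, and $\im(\bar uv)=-2\im(\bar md)$. So \eqref{eq:F} becomes
\[
F=(\lambda-1)(\xi^2+\eta^2)+2(\lambda+1)\xi\eta+2B(m,d),\qquad B(m,d)=\re\big[(Tm-R\bar m)d\big].
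\]
The real bilinear form $B$ is nonzero, because $|T|^2=(1-y^2)^n$ and $|R|\ge y^n$ cannot both vanish.

Suppose that $F\ge0$. If $\xi(m)=0$, then replacing $m$ by $rm$ with $r\in\mathbb R$ makes $F$ an affine function of $r$ with slope $2B(m,d)$. Hence $B(m,d)=0$. Likewise, $B(m,d)=0$ whenever $\eta(d)=0$. It follows that $B=-2\mu\xi\eta$ for some real $\mu$.

Whenever $B$ has this form, the functionals $\xi$ and $\eta$ are nonzero, and
\[
F=(\lambda-1)(\xi^2+\eta^2)+2(\lambda+1-2\mu)\xi\eta .
\]
This is nonnegative if and only if $|\lambda+1-2\mu|\le\lambda-1$, that is, $1\le\mu\le\lambda$.

Finally, $2\xi\eta=\re[(m\Sigma+\bar m\bar\Sigma)\Delta d]$, so the identity $B=-2\mu\xi\eta$ is equivalent to $T=-\mu\Sigma\Delta$ and $R=\mu\bar\Sigma\Delta$. These are the equations \eqref{eq:E1}--\eqref{eq:E3}, since
\[
\Sigma\Delta=-(\alpha^{2n}+\beta^{2n}),\qquad\bar\Sigma\Delta=p^n-q^n+2\ii^{n+1}\re\big[(\alpha\bar\beta)^n\big].
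\]
They give $|T|=|R|$, which is \eqref{eq:modulus}.
\end{proof}

The next lemma will show that solutions with $p\ne q$ need a large value of $\mu$.

\begin{lemma}\label{lem:winding}
Let $\zeta\in\mathbb C\setminus\mathbb R$ have modulus $t<1$, and let $\mu=(1-t)(1+t)^{n-1}/(1-t^n)$. Suppose that
\[
(1+\zeta)^n=\mu(1+\zeta^n)\qquad\text{and}\qquad|1+\zeta|^2\ge\tfrac12(1+t)^2 .
\]
Then $n>6$. If $n\ge10$, then $\mu>\e^{\sqrt n}$.
\end{lemma}

\begin{proof}
After conjugating, we may assume $\im\zeta>0$. Write $1+\zeta=r\e^{\ii\omega}$ with $r>0$ and $0<\omega<\pi/2$.

We first bound $\omega$ from below. The function
\[
h(z)=n\Arg(1+z)-\Arg(1+z^n)
\]
is bounded and harmonic on the open upper half of the unit disc, and it vanishes on $(-1,1)$. At $z=\e^{\ii\psi}$ with $0<\psi<\pi$ and $z^n\ne-1$, it equals $j\pi$, where $j\ge0$ is the integer nearest to $n\psi/(2\pi)$. This value is positive for $\psi>\pi/n$. By Lindel\"of's maximum principle \cite[Chapter~I]{garnett}, a bounded harmonic function on a bounded plane domain is nonnegative if it has nonnegative limits at all but finitely many boundary points. So $h\ge0$. As $h$ is not identically zero, it is positive throughout the open half-disc.

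The equation for $\zeta$ shows that $h(\zeta)\in2\pi\mathbb Z$. Hence $h(\zeta)\ge2\pi$. Since $|\Arg(1+\zeta^n)|<\pi/2$, we obtain
\begin{equation}\label{eq:omega}
\omega>\frac{3\pi}{2n}.
\end{equation}

The inequality in the hypothesis says that $\re\zeta\ge-(1-t)^2/4$. Thus $1+\re\zeta\ge t\ge\im\zeta$, and $\omega\le\pi/4$. Together with \eqref{eq:omega}, this proves $n>6$.

Now let $n\ge10$. We bound $t$ from below. Taking moduli in the equation gives $r^n\ge\mu(1-t^n)=(1+t)^n\frac{1-t}{1+t}$, so
\[
r\ge(1+t)\exp\Big(-\frac2n\artanh t\Big)\ge(1+t)\Big(1-\frac2n\artanh t\Big).
\]
We also have $t^2=(r-1)^2+4r\sin^2(\omega/2)$ and $1-t\le r\le1+t$. Therefore
\[
4\sin^2\frac\omega2=(1+t-r)\Big(1-\frac{1-t}r\Big)\le\frac{2(1+t)\artanh t}n\cdot\frac{2t}{1+t}=\frac{4t\artanh t}n .
\]
Note that $\artanh t\le\sinh(\artanh t)=t/\sqrt{1-t^2}$. Moreover, $n\sin\frac{3\pi}{4n}$ increases with $n$ and exceeds $2.33$ at $n=10$. Using \eqref{eq:omega}, we get
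\[
\frac{t^2}{\sqrt{1-t^2}}>n\sin^2\frac{3\pi}{4n}>\frac{5.4}n .
\]
For $t\le t_0:=2/\sqrt n$, the left side is at most $4/(n\sqrt{0.6})<5.2/n$. Hence $t>t_0$.

The number $\mu$ is an increasing function of $t\in(0,1)$, because
\[
\frac1\mu=2^{1-n}\sum_{j\ge0}\binom n{2j+1}\Big(\frac{1-t}{1+t}\Big)^{2j}.
\]
Thus $\mu>(1-t_0^2)(1+t_0)^{n-2}$. Since $\ln(1+t_0)\ge2t_0/(2+t_0)=2/(\sqrt n+1)$, we conclude that
\[
\ln\mu>\ln0.6+\frac{2(n-2)}{\sqrt n+1}=2\sqrt n-2+\ln0.6-\frac2{\sqrt n+1}>2\sqrt n-3>\sqrt n.\qedhere
\]
\end{proof}

We can now state the result for unitary strategies. Let
\[
V=\frac{I+\ii X}{\sqrt2}=U\Big[\frac1{\sqrt2},\frac{\ii}{\sqrt2}\Big],\qquad E=U\Big[\frac{\e^{\ii\pi/(4n)}}{\sqrt2},\frac{\e^{\ii(n+1)\pi/(4n)}}{\sqrt2}\Big].
\]

\begin{theorem}\label{thm:unitary}
In the game $G^{(n)}_{\pi/2}(\SU)$ with $b>c>0$, the following hold.
\begin{enumerate}
\item If $n$ is odd, then the profile $V^n$ is an efficient Nash equilibrium.
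\item If $8$ divides $n$ and $nb/c\ge2^{n/2-1}$, then the profile $E^n$ is an efficient Nash equilibrium. This always applies to $n=8$.
\item If $n\in\{2,4,6\}$, or if $n\ge10$ is even and $nb/c\le\e^{\sqrt n}$, then there is no efficient symmetric Nash equilibrium.
\end{enumerate}
In particular, for $c<b\le2c$, an efficient symmetric Nash equilibrium exists if and only if $n$ is odd or $n=8$.
\end{theorem}

\begin{proof}
a) Let player 1 play $U[u/\sqrt2,\ii v/\sqrt2]$, where $|u|^2+|v|^2=2$, while the others play $V$. For odd $n$, Lemma~\ref{lem:amplitude} gives $P(x)=(\re w(x))^2+(\im w(\bar x))^2$. If $\wt(x)=k$ and $x_1=1$, then $w(x)=2^{-n/2}\ii^{n-k}u$ and $w(\bar x)=2^{-n/2}\ii^kv$. If $x_1=0$, then $u$ and $v$ are exchanged. In both cases,
\[
P(x)=2^{-n}\begin{cases}(\re u)^2+(\re v)^2,&k\text{ odd},\\(\im u)^2+(\im v)^2,&k\text{ even}.\end{cases}
\]
At $u=v=1$ we have $P(0^n)=0$, so Lemma~\ref{lem:parity} applies.

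\smallskip
b) For $E$ we have $\beta^2=\ii\alpha^2$, $\alpha^n=\beta^n=2^{-n/2}\e^{\ii\pi/4}$, and $y^2=\frac12$. Hence $\ii^{n+1}\alpha^n+\beta^n=(1+\ii)\alpha^n$ is purely imaginary. Equation \eqref{eq:E2} is trivial, while \eqref{eq:E1} and \eqref{eq:E3} read $2^{n/2}=2\mu$ and $2^{-n/2}=2^{1-n}\mu$. Both hold with $\mu=2^{n/2-1}\in[1,\lambda]$, so Lemma~\ref{lem:criterion} applies. For $n=8$, the condition on $\lambda$ is $b\ge c$.

\smallskip
c) Suppose that $U[\alpha,\beta]^n$ is an efficient equilibrium. If $\beta=0$, then player 1 can earn $b$ by Lemma~\ref{lem:diagonal}. If $\alpha=0$, let player 1 play $U[\ii\bar\beta^{\,n-1},0]$. The only nonzero value of $w$ is then $w(10^{n-1})=\ii$. By \eqref{eq:amplitude}, the outcome is $01^{n-1}$ with certainty, and player 1 again earns $b$. Therefore $\alpha\beta\ne0$, and Lemma~\ref{lem:criterion} provides $\mu\in[1,\lambda]$ satisfying \eqref{eq:E1}--\eqref{eq:modulus}.

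\smallskip\noindent\underline{Case 1: $p=q$.} Write $\alpha\bar\beta=\frac12\e^{\ii\delta}$, so that $y=\sin\delta$. By \eqref{eq:modulus}, $y^2=\frac12$, and $\delta$ is an odd multiple of $\pi/4$. Equation \eqref{eq:E3} becomes
\[
2^{n/2-1}=\mu\,\ii^n\cos n\delta .
\]
The right side is zero if $n\equiv2\pmod4$, and negative if $n\equiv4\pmod8$. So $8$ divides $n$ and $\mu=2^{n/2-1}$. As $n\ne8$, we have $n\ge16$. Then $\mu>\e^{\sqrt n}\ge\lambda$, a contradiction.

\smallskip\noindent\underline{Case 2: $p\ne q$.} Equations \eqref{eq:E1}--\eqref{eq:modulus} are invariant under exchanging $\alpha$ and $\beta$, so we may assume $p>q$. Let $\zeta=\beta^2/\alpha^2$ and $t=|\zeta|=q/p\in(0,1)$. Then \eqref{eq:E1} and \eqref{eq:E2} become
\[
(1+\zeta)^n=\mu(1+\zeta^n),\qquad\mu=\frac{(1-t)(1+t)^{n-1}}{1-t^n}.
\]
By \eqref{eq:modulus}, $y^2\le\frac12$. Hence $|1+\zeta|^2=(1-y^2)(1+t)^2\ge\frac12(1+t)^2$.

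If $\zeta=t$, then $\alpha\bar\beta$ is real and nonzero and $y=0$, which contradicts \eqref{eq:E3}. If $\zeta=-t$, then $\mu=(1-t)^n/(1+t^n)<1$, which is also impossible. So $\zeta$ is not real, and Lemma~\ref{lem:winding} applies. It excludes $n\le6$, and for $n\ge10$ it gives the contradiction $\mu>\e^{\sqrt n}\ge\lambda$.

\smallskip
The final assertion follows because $2n<\e^{\sqrt n}$ for all $n\ge10$.
\end{proof}

\subsection{Pareto optimality}\label{sec:pareto}

It remains to relate efficiency to Pareto optimality. The first half of the following proof is the argument of \cite{kkg}.

\begin{theorem}\label{thm:pareto}
Let $S$ be $\Theta$, $\SU$, or $\Ch$. A symmetric profile of $G^{(n)}_\gamma(S)$ is Pareto optimal if and only if it is efficient.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:total}, an efficient profile maximizes the sum of the payoffs, so it is Pareto optimal. A symmetric profile that is not efficient pays every player less than $b-c/n$. It is dominated by the profile in which all players apply the identity, where everyone volunteers and receives $b-c/n$.
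\end{proof}

Combining this with Theorems~\ref{thm:two}, \ref{thm:channel}, and~\ref{thm:unitary} settles the existence question for the parameters of \cite{kkg}.

\begin{corollary}
Let $b=2$, $c=1$, and $\gamma=\pi/2$. A Pareto-optimal symmetric Nash equilibrium, necessarily with payoff $2-1/n$, exists
\begin{enumerate}
\item for every $n\ge2$, if the strategy set is $\Theta$;
\item for every $n\ge2$, if the strategy set is $\Ch$;
\item exactly for odd $n$ and for $n=8$, if the strategy set is $\SU$.
\end{enumerate}
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

At maximal entanglement, the payoff $b-c/n$ is attained at a symmetric equilibrium for every number of players. This holds in the two-parameter game of Koh, Kumar, and Goh, and also when every local operation is permitted. The equilibria in the two settings work differently. In the first, everyone volunteers, and a player who tries to abstain risks becoming the only volunteer. In the second, a random set of odd size volunteers, and a deviating player can affect only the parity of that size.

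Two questions are left open. For pure $\SU$ strategies at maximal entanglement, with even $n\ge10$ and $nb/c>\e^{\sqrt n}$, Lemma~\ref{lem:criterion} reduces the existence problem to an algebraic system, but we have not determined whether that system has solutions with $p\ne q$. For $\gamma<\pi/2$, Theorem~\ref{thm:partial} gives only nearly optimal payoffs in the channel game, and we do not know when an exactly Pareto-optimal symmetric equilibrium exists there.

\end{document}
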